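\documentclass[12pt]{amsart}
\usepackage[hmargin=0.8in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm}
\usepackage{natbib}
\renewcommand{\cite}{\citet}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\la}{\lambda}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title[The Duration and the Depth of Debt]{Optimal Investment Strategy to Trade Off the Duration and the Depth of Debt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the exact trade-off between how long and how deeply an individual is in debt. She starts with non-negative wealth, has an exponential lifetime and a constant rate of consumption, and trades without constraints in a Black-Scholes market; strategies are understood in the weak sense. We characterize the attainable distributions of her lifetime minimum wealth. For each of them, we compute the infimum of the expected time in debt, decide whether it is attained, and find an optimal strategy if it is. We also show, with sharp constants, that as $a \to 0$ the least expected depth of debt grows like $\log(1/a)$ if the time in debt is at most $a$ on average, and like $1/a$ if it is at most $a$ almost surely.
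\end{abstract}
\maketitle

\section{Introduction}

We determine how little time an individual can expect to spend in debt, given the probability distribution of how deep her debt gets. The {\it duration} of debt is the lifetime occupation time of the negative half-line by her wealth, and the {\it depth} is the negative part of her lifetime minimum wealth.

Each quantity has been minimized on its own. \cite{Young} minimizes the probability of lifetime ruin, and \cite{BY07} show that the same strategy makes the depth stochastically smallest. \cite{BY10} minimize the expected duration in a game that stops when wealth reaches $-L$. They prove that, as $L \to \infty$, the minimum tends to zero while the amount invested at negative wealth tends to infinity. \cite{LY} find the same degeneracy for exponential Parisian ruin. \cite{ABY} and \cite{SW} minimize time spent in drawdown. The work closest to ours is that of \cite{CY}, who combine a running penalty with a lump-sum charge at a single ruin level, and who solve the problem semi-explicitly when the running penalty is an indicator.

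These results leave a retiree with two conflicting pieces of advice: one keeps her debt shallow, and the other keeps it short. We ask what lies between them. In the spirit of \cite{Dybvig}, we let her choose a distribution, here that of her minimum wealth, and we compute its price, here in years of debt. This amounts to one constraint at every ruin level. To our knowledge, the question has not been considered before.

We work in the model of \cite{BY10}, with a positive interest rate and with weak solutions of the wealth equation. Theorem \ref{thm:main} lists the attainable distributions and gives the price of each as the integral of a local function of its hazard rate. When an optimal strategy exists, it moves through a one-parameter family of feedback rules, which contains the rules of \cite{BY10}, and it resets the parameter each time debt reaches a new record. From the theorem, we obtain a sharp inequality between duration and the probability of very deep debt, and we solve the problem in which depth carries a general smooth, increasing penalty.

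Our method is to account for the time in debt separately at each value of the running minimum. This device comes from the theory of a martingale and its maximum; see \cite{AY}, \cite{Rogers}, and \cite{OY}.

We proceed as follows. Section \ref{sec:main} states and solves the problem: Section \ref{sec:model} contains the model, Section \ref{sec:verf} a verification lemma, Section \ref{sec:family} the family of feedback rules, and Section \ref{sec:thm} the main theorem. Section \ref{sec:prop} studies the resulting trade-off. Section \ref{sec:ext} treats general running penalties and a sure limit on the time in debt. Two constructions are deferred to the Appendix.

\section{Minimizing Occupation Time for a Given Depth of Debt}\label{sec:main}

After formulating the problem, we prove an identity that holds for every strategy. We then apply it to explicit solutions of the Hamilton-Jacobi-Bellman (HJB) equation, using a different solution for each value of minimum wealth.

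\subsection{Financial model}\label{sec:model}

The individual consumes at the net rate $c > 0$. She holds the amount $\pi_t$ in a risky asset with drift $\mu$ and volatility $\sigma > 0$, and the remainder earns interest at the rate $r \in (0, \mu)$. Her wealth follows
\[
dW_t = (r W_t + (\mu - r) \pi_t - c) \, dt + \sigma \pi_t \, dB_t, \qquad W_0 = w \in [0, c/r).
\]
An {\it admissible strategy} consists of a filtered probability space, a Brownian motion $B$ on it, and a progressively measurable $\pi$ with $\int_0^t \pi_u^2 \, du < \infty$ almost surely for all $t$. Thus, our lower bounds hold on every filtered space, while the strategies that we construct are weak solutions. The time of death $\tau_d$ is exponential with parameter $\la > 0$ and is independent of the filtration. These assumptions hold throughout the paper.

Let $k = c/r$ be the safe level. We work with the shortfall $X = k - W$, which starts at $x = k - w \in (0, k]$, and we define
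\[
S_t = \max_{u \le t} X_u, \qquad D_t = (S_t - k)^+, \qquad A_t = \int_0^t \one_{\{X_u > k\}} \, du.
\]
Lifetime minimum wealth is $k - S_{\tau_d}$, the depth of debt is $D_{\tau_d}$, and its duration is $A_{\tau_d}$. With $T_s = \inf\{t : X_t \ge s\}$, the {\it tail} of a strategy is
\[
G(s) = \P(S_{\tau_d} \ge s) = \E \, e^{-\la T_s}, \qquad s \ge x.
\]
We wish to know which tails occur and, for each of them, to compute
\begin{equation}\label{eq:M}
M(G) = \inf \left\{ \E A_{\tau_d} : \text{the strategy is admissible and has tail } G \right\}.
\end{equation}

Set $\theta = (\mu - r)/\sigma$, $\delta = \theta^2/2$, and $\rho_t = \sigma \pi_t/\theta$. Then,
\begin{equation}\label{eq:X}
dX_t = (r X_t - 2 \delta \rho_t) \, dt - \theta \rho_t \, dB_t,
\end{equation}
and the associated operator is $\cL^\rho F(\xi) = \delta \rho^2 F''(\xi) + (r \xi - 2 \delta \rho) F'(\xi) - \la F(\xi)$. Where a second derivative jumps, we use its value from the left unless we say otherwise.

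Let $B_1 > 1$ and $B_2 < 0$ be the roots of $\delta B^2 - (r - \la + \delta) B - \la = 0$, and write
\[
\alpha = B_1 - 1, \qquad \Delta = B_1 - B_2, \qquad p = B_1/\alpha, \qquad \kappa = k/p, \qquad \psi = (x/k)^p.
\]
The rule $\rho = \alpha X$ minimizes the probability of lifetime ruin, and $\psi$ is that probability; see \cite{Young}. The quantity $rq - \delta q/(q-1) - \la$ increases with $q > 1$ and vanishes at $q = p$. By completing the square, we see that $F(\xi) = (\xi^+)^q$ satisfies
\begin{equation}\label{eq:power}
\cL^\rho F \ge 0 \ \text{ if } q \ge p, \qquad \cL^\rho F = \delta F'' \, (\rho - \alpha \xi)^2 \ \text{ if } q = p.
\end{equation}
Finally, define the convex $C^1$ function $U$ by
\[
U(\xi) = \kappa \, (\xi^+/k)^p \ \text{ for } \xi \le k, \qquad U(\xi) = \kappa + \xi - k \ \text{ for } \xi > k.
\]
Note that $U(x) = \kappa \psi$ and that $\xi \le p \, U(\xi)$ for $\xi \ge k$.

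\subsection{Verification lemma}\label{sec:verf}

A {\it test family} is a collection of bounded $C^1$ functions $F_s$ on $(-\infty, s]$, indexed by the {\it levels} $s \ge x$, such that $F_s'$ is absolutely continuous, $F_s''$ is integrable, and $F_s(\xi)$ and $F_s''(\xi)$ are jointly Borel. We require no continuity in $s$. A Borel set $E$ of levels is {\it small} for the family if $s + \sup |F_s| + |F_s'(s)| + \int |F_s''|$ is bounded on $E$. Every Borel set of levels is an increasing union of small sets.

\begin{lemma}\label{lem:verf}
Consider an admissible strategy with tail $G$, a test family, and a small set $E$. If the integrand on the left below is bounded from below almost everywhere, then
\begin{equation}\label{eq:verf}
\E \int_0^{\tau_d} \one_E(S_t) \, \cL^{\rho_t} F_{S_t}(X_t) \, dt = \int_E F_s'(s) \, G(s) \, ds - \int_E F_s(s) \, \P(S_{\tau_d} \in ds).
\end{equation}
\end{lemma}

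\begin{proof}
For Borel functions $b$ and $q$, let $\Psi(\xi, s) = b(s)(\xi - s) + \int_\xi^s (v - \xi) \, q(v, s) \, dv$. If $b$ and $q$ are smooth, then It\^o's formula gives
\begin{equation}\label{eq:AY}
\Psi(X_t, S_t) = \int_0^t \Psi_\xi(X_u, S_u) \, dX_u + \frac12 \int_0^t q(X_u, S_u) \, d\langle X \rangle_u - \int_0^t b(S_u) \, dS_u,
\end{equation}
because $S$ increases only when $X = S$ and $\Psi_s(s, s) = -b(s)$. No derivative with respect to $s$ appears in \eqref{eq:AY}. By dominated convergence for ordinary and stochastic integrals, the identity is preserved under bounded pointwise limits of $b$ and $q$. The monotone class theorem extends it to all bounded Borel $b$ and $q$. By truncating $q^+$ and $q^-$ and using monotone convergence, we extend it to bounded $b$ and to $q$ with $\sup_s \int |q(v, s)| \, dv < \infty$.

In particular, \eqref{eq:AY} applies to the bounded function $\Psi(\xi, s) = \one_E(s)(F_s(\xi) - F_s(s))$. Therefore,
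\[
e^{-\la t} \Psi(X_t, S_t) - \int_0^t e^{-\la u} \one_E(S_u) \left[ \left( \cL^{\rho_u} F_{S_u}(X_u) + \la F_{S_u}(S_u) \right) du - F_{S_u}'(S_u) \, dS_u \right]
\]
is a local martingale that starts at $0$. Take expectations along a localizing sequence, and pass to the limit by monotone and dominated convergence. The substitution $s = S_u$ turns the expected $dS$-integral into $\int_E F_s'(s) \, \E e^{-\la T_s} \, ds$. Because $\tau_d$ is independent and exponential, \eqref{eq:verf} follows.
\end{proof}

\subsection{A related family of solutions of the HJB equation}\label{sec:family}

Let $\eta(z) = 0$ for $0 \le z \le 1$, and let $\eta(z) = (z^{B_1 - 1} - z^{B_2 - 1})/(\delta \Delta)$ for $z > 1$. For $y \in (0, \infty]$ and $\xi \in \R$, let $z = z_y(\xi) \ge 0$ be the unique solution of
\begin{equation}\label{eq:z}
\xi^+ = k z^\alpha + \eta(z)/y.
\end{equation}
Then, $z > 1$ if and only if $\xi > k$. In terms of this $z$, define
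\begin{equation}\label{eq:family}
\rho_y(\xi) = \alpha |\xi| + \one_{\{\xi > k\}} \frac{z^{B_2 - 1}}{\delta y}, \qquad \phi_y(\xi) = z \xi - \frac{k z^{B_1}}{B_1}, \qquad \chi_y(\xi) = \int_0^z \eta(v) \, dv.
\end{equation}
For finite $y$, set $m_y = y \phi_y - \chi_y$, and set $m_0 = 0$. On $(-\infty, k]$, we have $\phi_y = U$ and $m_y = yU$. When $y$ equals the free boundary $y_0$ of \cite{BY10}, $m_y$ and $\rho_y$ are their value function and feedback rule, continued beyond the cutoff $-L$.

\begin{lemma}\label{lem:family}
$(i)$ For $y \in (0, \infty]$, $\phi_y$ is $C^1$ and $\cL^{\rho_y} \phi_y = 0$. For $y \in (0, \infty)$, we have $m_y' = y z_y$, $\partial_y m_y = \phi_y$, and
\begin{equation}\label{eq:HJB}
\one_{\{\xi > k\}} + \cL^\rho m_y(\xi) = \delta \, m_y''(\xi) \, (\rho - \rho_y(\xi))^2 \ge 0, \qquad \xi, \rho \in \R.
\end{equation}
$(ii)$ Fix $s > k$. As $y$ increases over $(0, \infty]$, $\rho_y(s)$ strictly decreases, and $H(s, y) = \phi_y'(s)/\phi_y(s)$ increases strictly and continuously, with range $(1/U(s), \, p/s]$.
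\end{lemma}

\begin{proof}
Part (i) is trivial for $\xi \le 0$. For $\xi > 0$, let a dot denote $z \, d/dz$. From \eqref{eq:z}, we compute $\dot \xi = \rho_y$. On each side of $z = 1$, $\xi$ is a linear combination of $z^{B_1 - 1}$ and $z^{B_2 - 1}$, so $\delta \ddot \xi + (\la + \delta - r) \dot \xi = r \xi$. The chain rule then gives
\[
\cL^{\rho_y} F = \delta \ddot F - (r - \la + \delta) \dot F - \la F,
\]
an operator that annihilates $z^{B_1}$ and $z^{B_2}$. The function $\phi_y$ is a combination of these two powers, and so is $\chi_y + 1/\la$ for $z > 1$. Hence, $\cL^{\rho_y} \phi_y = 0$ and $\cL^{\rho_y} m_y = -\one_{\{\xi > k\}}$. By \eqref{eq:z}, the expression that defines $m_y$ is stationary in $z$. Therefore, $m_y' = yz$, $\partial_y m_y = \phi_y$, and $m_y'' = m_y'/\rho_y$. Completing the square yields \eqref{eq:HJB}.

Next, write $I = \xi - k z^\alpha$ and $J = \rho_y - \alpha \xi$. Then, $\phi_y = z(\alpha \xi + I)/B_1$ and $\phi_y' = z(1 + I/\rho_y)$. The latter is continuous at $k$ because $I$ vanishes there. It follows that
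\[
H(\xi, y) = \frac{p}{\xi} \left( 1 - \frac{I}{\alpha \xi + I} \cdot \frac{J}{\alpha \xi + J} \right).
\]
Fix $\xi > k$, and let $y$ increase from $0$ to $\infty$. Then, $z$ increases from $1$ to $(\xi/k)^{p-1}$, $I$ decreases from $\xi - k$ to $0$, and $J$ decreases from $\infty$ to $0$. This proves (ii).
\end{proof}

For $s \ge x$ and $0 \le h \le p/s$, define
\begin{equation}\label{eq:ell}
\ell(s, h) = \sup_{0 \le y < \infty} \left[ h \, m_y(s) - m_y'(s) \right].
\end{equation}
For $s > k$, the derivative of the bracket with respect to $y$ is $\phi_y(s)(h - H(s, y))$. Lemma \ref{lem:family} therefore gives
\begin{equation}\label{eq:ell2}
\ell(s, h) =
\begin{cases}
0, & \text{if } s \le k \text{ or } h \le 1/U(s); \\
\chi_y'(s) - h \, \chi_y(s) > 0, & \text{if } s > k \text{ and } h = H(s, y), \ y \in (0, \infty].
\end{cases}
\end{equation}
The case $y = \infty$ is obtained by passing to the limit.

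\subsection{Relation between the family and the minimum occupation time}\label{sec:thm}

\begin{thm}\label{thm:main}
$(i)$ A probability distribution on $[x, \infty)$ is the law of $S_{\tau_d}$ under some admissible strategy if and only if its tail has the form
\begin{equation}\label{eq:tail}
G(s) = \exp \left( - \int_x^s h(v) \, dv \right), \qquad 0 < h(s) \le p/s \ \text{ for almost every } s.
\end{equation}
$(ii)$ For every such distribution,
\begin{equation}\label{eq:main}
M(G) = \int_k^\infty \ell(s, h(s)) \, G(s) \, ds.
\end{equation}
$(iii)$ The infimum in \eqref{eq:M} is attained if and only if $h(s) > 1/U(s)$ for almost every $s > k$. In that case, define $y(s) \in (0, \infty]$ by $H(s, y(s)) = h(s)$. Every optimal strategy satisfies
\begin{equation}\label{eq:pi}
\pi_t = \frac{\mu - r}{\sigma^2} \, \rho_{y(S_t)}(X_t)
\end{equation}
almost everywhere on $\{S_t > k, \, X_t > 0\}$.
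\end{thm}

\begin{proof}
{\it Step 1: Necessity of \eqref{eq:tail}.} Apply Lemma \ref{lem:verf} to $F_s(\xi) = (\xi^+/s)^p$. By \eqref{eq:power}, for every bounded Borel set $E$,
\begin{equation}\label{eq:step1}
\int_E \frac{p}{s} \, G(s) \, ds - \P(S_{\tau_d} \in E) = \delta \, \E \int_0^{\tau_d} \one_E(S_t) \, F_{S_t}''(X_t) \, (\rho_t - \alpha X_t)^2 \, dt \ge 0.
\end{equation}
Thus, $S_{\tau_d}$ has a density $hG$ with $0 \le h \le p/s$, and $G = \exp(-\int h) > 0$. If $h = 0$ on $E$, then $\E \int_0^{\tau_d} \one_E(S_t) \, dt = \P(S_{\tau_d} \in E)/\la = 0$. The expectation in \eqref{eq:step1} then vanishes, which forces $E$ to be Lebesgue null.

{\it Step 2: The lower bound.} Let $\cA(E) = \E \int_0^{\tau_d} \one_E(S_t) \, dA_t$. This is a measure on the levels, with total mass $\E A_{\tau_d} \le 1/\la$. Let $y(\cdot)$ be any Borel function with values in $(0, \infty)$. By Lemma \ref{lem:verf} with $F_s = m_{y(s)}$ and by \eqref{eq:HJB}, for small $E$,
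\begin{equation}\label{eq:step2}
\begin{split}
\cA(E) &= \int_E \left[ h(s) \, m_{y(s)}(s) - m_{y(s)}'(s) \right] G(s) \, ds \\
&\quad + \delta \, \E \int_0^{\tau_d} \one_E(S_t) \, m_{y(S_t)}''(X_t) \left( \rho_t - \rho_{y(S_t)}(X_t) \right)^2 dt.
\end{split}
\end{equation}
Enumerate the positive rationals, let $y(s)$ maximize the bracket among the first $j$ of them, and discard from $E$ the levels at which that maximum is negative. As $j \to \infty$, monotone convergence gives
\begin{equation}\label{eq:local}
\cA(E) \ge \int_E \ell(s, h(s)) \, G(s) \, ds
\end{equation}
for bounded Borel $E$, and hence for all Borel $E$.

{\it Step 3: A strategy with tail $G$.} Take a probability distribution that satisfies \eqref{eq:tail}. We may assume that $h$ is Borel and obeys its bounds everywhere. Call a level $s$ {\it tight} if $h(s) = p/s$, or if $s > k$ and $h(s) > 1/U(s)$. Call it {\it slack} otherwise. To each level, we assign a rule $\varrho(\cdot, s)$ and a function $F_s$ such that
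\begin{equation}\label{eq:harm}
\cL^{\varrho(\cdot, s)} F_s = 0, \qquad F_s(s) = 1, \qquad F_s'(s) = h(s).
\end{equation}
At a tight level, let $y(s)$ solve $H(s, y) = h(s)$ if $s > k$, and let $y(s) = \infty$ if $s \le k$. Take $\varrho(\cdot, s) = \rho_{y(s)}$ and $F_s = \phi_{y(s)}/\phi_{y(s)}(s)$. At a slack level, take the pair given by Lemma \ref{lem:slack} with $K(s) = j s^2$, in which $j$ is a large constant.

Lemma \ref{lem:exist} provides a weak solution of \eqref{eq:X} with $\rho_t = \varrho(X_t, S_t)$ up to time $T_\infty = \lim_n T_n$. Setting $\rho = 0$ after $T_n$ gives an admissible strategy; call its tail $\tilde G$. By Lemma \ref{lem:verf} and \eqref{eq:harm}, $\P(S_{\tau_d} \in E) = \int_E h \tilde G \, ds$ for all small $E \subset [x, n)$, and thus for all Borel $E \subset [x, n)$. It follows that $\tilde G = G$ on $[x, n]$. In particular, $\E e^{-\la T_n} = G(n) \to 0$, so $T_\infty = \infty$. The unstopped strategy is therefore admissible and has tail $G$, which completes the proof of (i).

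{\it Step 4: The cost of this strategy.} On the tight levels with $y(s) < \infty$, the last term of \eqref{eq:step2} vanishes, so \eqref{eq:local} is an equality. On a bounded set of tight levels with $y(s) = \infty$, apply \eqref{eq:step2} with a finite constant $y$. The difference $\rho_y - \rho_\infty$ vanishes on $(-\infty, k]$ and is at most $1/(\delta y)$ elsewhere, while $m_y'' = O(y)$ on bounded subsets of $(k, \infty)$. The last term is thus $O(1/y)$, and \eqref{eq:local} is again an equality.

Levels $s \le k$ contribute no time in debt. On the slack levels $s > k$, Lemma \ref{lem:verf} and \eqref{eq:slack} bound the mass of $\cA$ by
\[
\int_k^\infty \frac{2s}{\delta K(s)^2} \, ds = \frac{1}{\delta j^2 k^2}.
\]
Letting $j \to \infty$ proves (ii). If almost every $s > k$ is tight, then the slack levels contribute nothing, and the strategy is optimal.

{\it Step 5: Optimal strategies.} For an optimal strategy, \eqref{eq:local} is an equality for every $E$. Then, \eqref{eq:pi} follows from \eqref{eq:step2} where $y(s) < \infty$ and from \eqref{eq:step1} where $y(s) = \infty$. Finally, suppose that an optimal strategy exists and that $h \le 1/U$ on a compact set $E \subset (k, \infty)$ of positive measure. Then, $\cA(E) = 0$, so $X_t \le k$ almost everywhere on $\{S_t \in E\}$. Lemma \ref{lem:verf} with $F_s(\xi) = ((\xi - k)^+/(s - k))^j$ gives $\int_E (j/(s - k) - h) \, G \, ds = 0$ for every $j \ge 2$, which is impossible.
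\end{proof}

The next corollary identifies the distributions that are compatible with the degenerate limit of \cite{BY10}. It is immediate from \eqref{eq:ell2} and \eqref{eq:main}.

\begin{cor}
For an attainable tail, $M(G) = 0$ if and only if $(\kappa + L) \, \P(D_{\tau_d} \ge L)$ is non-decreasing in $L > 0$. In that case, $\E D_{\tau_d} = \infty$.
\end{cor}

\section{Properties of the Trade-Off and of the Optimal Investment Strategy}\label{sec:prop}

We use Theorem \ref{thm:main} to answer three questions.
\begin{enumerate}
\item If the individual spends less time in debt than a ruin minimizer, how much more likely does very deep debt become?
\item How fast must the expected depth grow as the expected duration goes to zero?
\item How should she invest if she penalizes both duration and depth?
\end{enumerate}

Because $\ell G \ge (h m_y - m_y') G = -(m_y G)'$, every admissible strategy satisfies
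\begin{equation}\label{eq:onelevel}
\E A_{\tau_d} + m_y(s) \, G(s) \ge y \kappa \psi, \qquad s \ge x, \quad 0 < y < \infty.
\end{equation}
Next, consider the rule $\rho_y$ with a constant $y \in (0, \infty]$, and put $b = 1/(\delta \Delta y)$. Its tail is $G = \kappa \psi/\phi_y$, and $\ell G = (\chi_y G)'$ by \eqref{eq:ell2}. As $s \to \infty$,
\begin{equation}\label{eq:asymp}
z_y(s) \sim \left( \frac{s}{k + b} \right)^{p-1}, \qquad \phi_y \sim (\kappa + b) \, z_y^{B_1}, \qquad \chi_y \sim \frac{z_y^{B_1}}{\delta \Delta B_1}.
\end{equation}
Therefore, under this rule,
\begin{equation}\label{eq:A0}
\E A_{\tau_d} = \frac{\kappa}{\kappa + b} \, A^*, \qquad \text{in which } A^* = \frac{\psi}{\delta \Delta B_1}.
\end{equation}
The case $b = 0$ shows that $A^*$ is the expected duration under the ruin-minimizing rule.

\subsection{The probability of very deep debt}

The ruin-minimizing rule has tail $(x/s)^p$. For any admissible strategy, $(s/x)^p G(s)$ is non-decreasing by \eqref{eq:tail}. Its limit $R \in [1, \infty]$ is the factor by which the strategy inflates the probability of very deep debt.

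\begin{proposition}\label{prop:R}
Let $0 < \epsilon < 1$. If an admissible strategy satisfies $\E A_{\tau_d} \le \epsilon A^*$, then
\begin{equation}\label{eq:R}
R \ge \epsilon^{1-p} \left( \frac{1 + (p-1) \epsilon}{p} \right)^p.
\end{equation}
Both inequalities are equalities for the rule $\rho_y$ with $y = \epsilon/(\delta \Delta \kappa (1 - \epsilon))$.
\end{proposition}

\begin{proof}
For this $y$, we have
\[
\frac{\kappa}{\kappa + b} = \epsilon, \qquad 1 + \frac{b}{k} = \frac{1 + (p-1) \epsilon}{p \epsilon}, \qquad y \kappa \psi = \frac{\epsilon B_1 A^*}{1 - \epsilon}.
\]
We may assume that $R < \infty$. By \eqref{eq:asymp}, $m_y(s) \sim (y/p)(k + b)^{1-p} s^p$. Let $s \to \infty$ in \eqref{eq:onelevel} to obtain $\epsilon A^* \ge y \kappa \psi \, [1 - R (1 + b/k)^{1-p}]$, or equivalently,
\[
R \ge \left( 1 + \frac{b}{k} \right)^{p-1} \left( 1 - \frac{1 - \epsilon}{B_1} \right).
\]
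This is \eqref{eq:R} because $1/B_1 = (p-1)/p$. For the rule $\rho_y$, \eqref{eq:asymp} and \eqref{eq:A0} give $\E A_{\tau_d} = \epsilon A^*$ and $R = \epsilon (1 + b/k)^p$, which is the right-hand side of \eqref{eq:R}.
\end{proof}

The bound depends on the market and on mortality only through $p$. Its derivative vanishes at $\epsilon = 1$, so the first reductions in duration are nearly free. For example, if $p = 3$, then halving the expected time in debt raises the probability of very deep debt by about $19\%$, while dividing that time by ten multiplies the probability by $6.4$.

\subsection{Expected depth as a function of expected duration}

\begin{proposition}\label{prop:log}
As $a \to 0$,
\[
\inf \{ \E D_{\tau_d} : \E A_{\tau_d} \le a \} = \kappa \psi \log(1/a) + O(1).
\]
\end{proposition}

\begin{proof}
Recall that $\E D_{\tau_d} = \int_k^\infty G(s) \, ds$. For the upper bound, use the rule of Proposition \ref{prop:R} with $\epsilon = a/A^*$. Its tail satisfies $G \le \kappa \psi/U$ on $[k, \infty)$ because $H > 1/U$. It also satisfies $G(s) \le R (x/s)^p \le \epsilon^{1-p} (x/s)^p$. Integrate the first bound over $[k, 1/a]$ and the second over $[1/a, \infty)$.

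For the lower bound, take $s \in [k, 1/a]$ and $y = \sqrt{a/s}$. By \eqref{eq:z}, $\eta(z_y(s)) \le \sqrt{as} \le 1$, so $z_y(s) \le 1 + C \sqrt{as}$ for a constant $C$. By convexity, $m_y(s) \le m_y'(s) U(s) = y z_y(s) U(s)$. Then, \eqref{eq:onelevel} implies that
\[
U(s) \, G(s) \ge \frac{\kappa \psi - \sqrt{as}}{1 + C \sqrt{as}} \ge \kappa \psi - (1 + C \kappa \psi) \sqrt{as}.
\]
Divide by $U(s)$ and integrate over $[k, 1/a]$. The last term contributes $O(1)$ because $U(s) \ge s/p$.
\end{proof}

\subsection{Penalizing both duration and depth}

The optimal strategy below is selected by an extremal solution of a first-order equation, as in the maximality principle of \cite{Peskir}.

\begin{proposition}\label{prop:g}
Let $g \in C^1([0, \infty))$ be non-decreasing and not eventually constant, with $g(0) = 0$ and $\int_k^\infty g'(s - k) \, s^{-p} \, ds < \infty$. Then, the equation
\begin{equation}\label{eq:ode}
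y'(s) = - \frac{g'(s - k)}{\phi_{y(s)}(s)}, \qquad s \ge k,
\end{equation}
has a smallest positive solution. For that solution,
\[
\min_\pi \E \left[ A_{\tau_d} + g(D_{\tau_d}) \right] = \kappa \psi \, y(k),
\]
and the minimum is attained by $\rho_t = \rho_{y(k + D_t)}(X_t)$.
\end{proposition}

\begin{proof}
For $s \ge k$, the map $y \mapsto m_y(s)$ is an increasing bijection of $[0, \infty)$. Define $\Gamma$ by $\Gamma(s, m_y(s)) = m_y'(s)$. This function is continuous, $\Gamma(s, 0) = 0$, and $\partial_v \Gamma(s, v) = \phi_y'(s)/\phi_y(s) \in (0, p/s]$. The substitution $V(s) = m_{y(s)}(s)$ turns \eqref{eq:ode} into
\begin{equation}\label{eq:odeV}
V'(s) = \Gamma(s, V(s)) - g'(s - k).
\end{equation}
By \eqref{eq:ell}, $\ell(s, h) \ge hv - \Gamma(s, v)$ for all $v \ge 0$. Hence, for every non-negative solution $V$ and every attainable tail,
\begin{equation}\label{eq:VG}
\left[ \ell(s, h(s)) + g'(s - k) \right] G(s) \ge -(VG)'(s).
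\end{equation}

Let $V_n$ solve \eqref{eq:odeV} on $[k, n]$ with $V_n(n) = 0$. By comparison, $V_n$ is non-negative, increases with $n$, and lies below every non-negative solution on $[k, \infty)$. Integrate \eqref{eq:VG} over $[s, n]$ for the ruin-minimizing tail. Because $A^* < \infty$ and because of the assumption on $g$, we see that the $V_n$ are locally bounded, uniformly in $n$. Thus, $V = \lim V_n$ is the smallest non-negative solution. It is positive: if $V(s_0) = 0$, then Gronwall's inequality gives $V = 0$, and hence $g'(s - k) = 0$, for all $s \ge s_0$.

For any admissible strategy, Theorem \ref{thm:main} and \eqref{eq:VG} show that the expected cost is at least $V_n(k) G(k) \ge \psi V_n(k)$, and so at least $\psi V(k)$. Now, take $h = p/s$ on $[x, k]$ and $h = H(s, y(s))$ on $(k, \infty)$. Since $h > 1/U$ on $(k, \infty)$, this defines a probability distribution, and \eqref{eq:VG} is an equality for $V$. The strategy of Theorem \ref{thm:main} therefore costs at most $V(k) G(k) = \psi V(k) = \kappa \psi \, y(k)$.
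\end{proof}

If the integral condition on $g$ fails, then every strategy has infinite cost, by \eqref{eq:tail}. If it holds and $g' > 0$, then $y$ is strictly decreasing. By Lemma \ref{lem:family}(ii), of two individuals with the same negative wealth, the one who has been deeper in debt holds strictly {\it more} of the risky asset. Her past losses are sunk, so she has more room to gamble. By contrast, when only depth is penalized, as in \cite{BY07}, the running minimum does not affect the strategy.

\section{Extension}\label{sec:ext}

\subsection{More general running penalties}

Let $f: \R \to [0, \infty)$ be non-decreasing, with $f(\xi) > 0$ if and only if $\xi > k$. Define $M^f(G)$ as in \eqref{eq:M}, with $A_{\tau_d}$ replaced by $\int_0^{\tau_d} f(X_t) \, dt$. The choice $f(\xi) = (\xi - k)^+$ gives the area below zero, which \cite{BY10} propose as a criterion.

\begin{thm}\label{thm:f}
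For each $y > 0$, the function $yU$ on $(-\infty, k]$ has a unique convex $C^1$ extension $m_y$ to $\R$ whose derivative is locally absolutely continuous and which solves, almost everywhere on $(k, \infty)$,
\begin{equation}\label{eq:IVP}
m_y'' = \frac{m_y'}{\rho_y}, \qquad \text{in which } \rho_y = \frac{f + r \xi m_y' - \la m_y}{\delta m_y'} > 0.
\end{equation}
Define $\ell$ by \eqref{eq:ell} with these functions. For every attainable tail, $M^f(G)$ equals the right-hand side of \eqref{eq:main}, which may now be infinite. The infimum is attained if $h > 1/U$ almost everywhere on $(k, \infty)$.
\end{thm}

\begin{proof}
Equation \eqref{eq:IVP} is locally Lipschitz in $(m_y, m_y')$ as long as $m_y'$ and $\rho_y$ stay away from $0$. Let $z = m_y'/y \ge 1$ and $Q = \la(m_y - \xi m_y'/p)$. Because $\la = p(r - \delta \alpha) = -\delta B_1 B_2$, we have
\[
\delta m_y' \, (\rho_y - \alpha \xi) = f - Q, \qquad Q' = \frac{|B_2|}{\rho_y} \, (f - Q), \qquad Q(k) = 0.
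\]
Since $f$ is non-decreasing and $\int_k^\xi dv/\rho_y = \log z$, this linear equation gives $0 \le Q \le (1 - z^{B_2}) f$. Therefore, $\rho_y \ge \alpha \xi$ and $z \le (\xi/k)^{p-1}$. It follows that the solution is global, unique, and continuous in $y$, and that
\begin{equation}\label{eq:rhof}
\frac{f(\xi)}{\delta y} \left( \frac{k}{\xi} \right)^{(p-1)(1 - B_2)} \le \rho_y(\xi) - \alpha \xi \le \frac{f(\xi)}{\delta y}, \qquad \xi > k.
\end{equation}
Use \eqref{eq:IVP} to define $m_y''$ at every $\xi > k$, and keep $\rho_y = \alpha |\xi|$ for $\xi \le k$. Then, \eqref{eq:HJB} holds with $f$ in place of the indicator.

Let $\phi_y$ be the $C^1$ solution of $\cL^{\rho_y} \phi = 0$ that equals $U$ on $(-\infty, k]$. It is increasing on $(0, \infty)$, because $\phi''$ would be positive near a first zero of $\phi'$. After division by $\delta \rho_y^2$, the coefficients of this equation are bounded on $[k, s]$, uniformly in $y$. By \eqref{eq:rhof}, $\phi_y$ converges in $C^1([k, s])$ to $U$ as $y \to 0$ and to $\kappa (\xi/k)^p$ as $y \to \infty$. Hence, the continuous function $y \mapsto \phi_y'(s)/\phi_y(s)$ takes every value in $(1/U(s), p/s)$.

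Steps 2--4 of the proof of Theorem \ref{thm:main} now apply with $f(X_t) \, dt$ in place of $dA_t$, with three changes. At tight levels with $h(s) < p/s$, let $y(s)$ be the smallest root of $\phi_y'(s)/\phi_y(s) = h(s)$. At levels with $h(s) = p/s$, keep the rule $\alpha |\xi|$, and use \eqref{eq:rhof} for the $O(1/y)$ estimate. At slack levels, take $K(s) = j s^2 (1 + f(s))$ and multiply the test function in \eqref{eq:slack} by $f(s)$.
\end{proof}

\subsection{A sure limit on the time in debt}

Suppose that the individual must keep her total time in debt below $a$ with probability one. The expected depth can still be finite, but the logarithm of Proposition \ref{prop:log} becomes a reciprocal.

\begin{thm}\label{thm:sure}
For $a > 0$, let $d(a) = \inf \{ \E D_{\tau_d} : A_{\tau_d} \le a \text{ almost surely} \}$, and let
\[
\Lambda(a) = \frac{\la + \delta}{\delta \left( e^{(\la + \delta) a} - 1 \right)}.
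\]
For every $\gamma \in (0, 1/2)$,
\begin{equation}\label{eq:sure}
\kappa \, \Lambda(a) \, \psi^{1 + 1/\Lambda(a)} \le d(a) \le \kappa \psi \, e^{2rpa} \left( \frac{1}{(1 - 2\gamma) \delta a} + \frac{2}{\gamma^2} \right).
\end{equation}
In particular, $d(a) \sim \kappa \psi/(\delta a)$ as $a \to 0$. This rate is achieved by following the ruin-minimizing rule when $W_t \ge 0$ and by investing
\begin{equation}\label{eq:pisure}
\pi_t = \frac{2 \, (\kappa - W_t)}{(\mu - r)(a - A_t)} \qquad \text{when } W_t < 0.
\end{equation}
\end{thm}

\begin{proof}
For the lower bound, assume that $A_{\tau_d} \le a$ and $\E D_{\tau_d} < \infty$. Because $\tau_d$ is independent and unbounded, $A_t \le a$ for all $t$. Fix $a' > a$, and set $K_t = \Lambda(a' - A_t)$. This process is bounded and satisfies $dK_t = K_t (\la + \delta + \delta K_t) \, dA_t$. Define
\[
V_t = v(U(X_t), \kappa + D_t, K_t), \qquad v(u, \bar u, K) = K \bar u \, (u/\bar u)^{1 + 1/K}, \quad 0 \le u \le \bar u.
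\]
We claim that $e^{-\la t} V_t + \int_0^t e^{-\la u} \, dD_u$ is a local submartingale. First, $v_{\bar u} = -1$ when $u = \bar u$, so the $dD$-terms cancel. Second, while $X < k$, both $K$ and $D$ are constant, and $V$ is a multiple of $(X^+)^q$ with $q > p$; thus, \eqref{eq:power} shows that the drift is non-negative on $\{X \le k\}$. Third, while $X > k$, we use $v_K \ge v/K$, $r X v_u \ge 0$, and
\[
\delta \rho^2 v_{uu} - 2 \delta \rho \, v_u \ge -\delta v_u^2/v_{uu} = -\delta (K + 1) v
\]
to see that the drift of $V$ is at least $\la V$. This proves the claim.

Now, $V_t \le K_t (\kappa + D_t)$, and $e^{-\la t} D_t \le \int_t^\infty \la e^{-\la u} D_u \, du$. The latter tends to $0$ and is dominated by $\int_0^\infty e^{-\la u} \, dD_u$, whose mean is $\E D_{\tau_d}$. Dominated convergence gives $\E D_{\tau_d} \ge V_0$. Let $a' \downarrow a$ to obtain the first inequality in \eqref{eq:sure}.

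For the upper bound, define
\[
N_t = \frac{1}{\delta a} + \frac12 \int_0^t \one_{\{X_u > k\}} \frac{d\langle X \rangle_u}{U(X_u)^2}.
\]
Let $\rho_t = \alpha X_t$ if $X_t \le k$, and let $\rho_t = N_t U(X_t)$ otherwise. The functional $N$ commutes with time changes, and $\rho/X$ is bounded away from $0$. Thus, the construction in Lemma \ref{lem:exist}, with $\zeta$ the first zero of the Brownian motion, gives a positive weak solution for all time. Since $dN_t = \delta N_t^2 \, dA_t$, we have $\delta (a - A_t) = 1/N_t > 0$. Therefore, $A_t < a$ for all $t$, and the strategy is \eqref{eq:pisure}.

Let $F = U$ on $(0, k]$ and $F = (\kappa^{-\gamma} U^{1 + \gamma} + \gamma \kappa)/(1 + \gamma)$ on $(k, \infty)$; this function is $C^1$. While $X \le k$, $N$ is constant and $\cL^\rho U = 0$. While $X > k$, the drift of $N^2 U(X)$ equals $r X N^2 \le rp N^2 U$, and the drift of $F(X)$ equals
\[
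(U/\kappa)^\gamma \left( rX - 2 \delta N U + \gamma \delta N^2 U \right) \le (1 + \gamma)(rp + \gamma \delta N^2) F.
\]
Hence, both
\[
e^{-\la t - 2rp A_t} N_t^2 \, U(X_t) \qquad \text{and} \qquad e^{-\la t - 2rp A_t - \gamma(1 + \gamma)(N_t - N_0)} F(X_t)
\]
are non-negative supermartingales. For real $n > 0$, stop them at the time $T$ when $U(X)$ reaches $\kappa e^n$. Use the first on the event $\{N_T - N_0 > (1 - 2\gamma) n\}$ and the second on its complement. Because $\gamma(1 + \gamma)(1 - 2\gamma) \le \gamma - \gamma^2$, we obtain
\[
\P \left( D_{\tau_d} \ge \kappa(e^n - 1) \right) = \E e^{-\la T} \le \psi \, e^{2rpa - n} \left[ \left( 1 + (1 - 2\gamma) \delta a n \right)^{-2} + 2 e^{-\gamma^2 n} \right].
\]
Integrating against $\kappa e^n \, dn$ gives the second inequality in \eqref{eq:sure}. The asymptotic statement follows by taking $\gamma = a^{1/3}$.
\end{proof}

\setcounter{section}{0}
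\renewcommand{\thesection}{\Alph{section}}
\section{Appendix: Constructions Used in the Proof of Theorem \ref{thm:main}}

\begin{lemma}\label{lem:slack}
There is a constant $C$ with the following property. Let $K \ge 0$ be Borel, with $K(s) \ge Cs$ for $s > k$. On the slack levels, there exist a Borel function $\gamma(s) > 0$ and a test family $F_s$ such that \eqref{eq:harm} holds for
\[
\varrho(\xi, s) = \alpha \max(|\xi|, \gamma(s)) + K(s) \one_{\{\xi > k\}}.
\]
Moreover, for $s > k$,
\begin{equation}\label{eq:slack}
\cL^{\varrho(\cdot, s)} \, \frac{((\xi - k)^+)^2}{\delta K(s)^2} \ge \one_{\{\xi > k\}}, \qquad \xi \le s.
\end{equation}
\end{lemma}

\begin{proof}
Fix $s$, and treat $\gamma > 0$ as a parameter. Let $\nu$ be the positive root of $\delta \alpha^2 \nu(\nu + 1) - (r + 2 \delta \alpha) \nu - \la = 0$. Then, $|\xi/\gamma|^{-\nu}$ solves $\cL^\varrho \Phi = 0$ on $(-\infty, -\gamma]$. Continue it to a $C^1$ solution $\Phi_\gamma$ on $(-\infty, s]$. This solution is positive and increasing, because $\Phi_\gamma''$ would be positive near a first zero of $\Phi_\gamma'$. It is also bounded, with an integrable second derivative.

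On $(-\infty, k]$, scaling gives $\Phi_\gamma(\xi) = \Phi(\xi/\gamma)$, in which $\Phi$ is the solution on $\R$ for $\gamma = 1$ and $K = 0$. On $[1, \infty)$, $\Phi = c_1 \xi^p + c_2 \xi^{p'}$ with $p' < 0$, and $c_1 > 0$ because $\Phi$ is positive and increasing. Thus, for $0 < \xi \le k$, the ratio $\Phi_\gamma'(\xi)/\Phi_\gamma(\xi)$ tends to $p/\xi$ as $\gamma \to 0$ and to $0$ as $\gamma \to \infty$.

If $s > k$, then on $[k, s]$, the function $u = \Phi_\gamma/\Phi_\gamma(k)$ solves
\[
u'' = \frac{\la u + (2 \delta \varrho - r \xi) u'}{\delta \varrho^2}.
\]
As $\gamma \to \infty$, it converges in $C^1$ to the constant $1$. As $\gamma \to 0$, it converges to a solution with $u(k) = 1$ and $u'(k) = 1/\kappa$, which is strictly convex if $2 \delta C \ge r$. For that solution, $u(s) = \kappa u'(k) + \int_k^s u' < U(s) u'(s)$.

At every slack level, therefore, $\Phi_\gamma'(s)/\Phi_\gamma(s)$ is continuous in $\gamma$, exceeds $h(s)$ for small $\gamma$, and is less than $h(s)$ for large $\gamma$. Let $\gamma(s)$ be the smallest value at which it equals $h(s)$. This choice is Borel, and $F_s = \Phi_{\gamma(s)}/\Phi_{\gamma(s)}(s)$ satisfies \eqref{eq:harm}.

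Finally, for $k < \xi \le s$, we have $\cL^\varrho (\xi - k)^2 \ge 2 \delta \varrho^2 - 4 \delta \varrho s - \la s^2$. Because $\varrho \ge K(s) \ge Cs$, this is at least $\delta K(s)^2$ when $C$ is large enough, which proves \eqref{eq:slack}.
\end{proof}

The last lemma adapts the classical construction of weak solutions by a time change and a change of measure; see Sections 5.3 and 5.5 of \cite{KS}.

\begin{lemma}\label{lem:exist}
Let $\varrho(\xi, s) \ge \alpha |\xi|$ be finite and Borel. Suppose that, for each $s$, either $(a)$ $\varrho(\xi, s) = \alpha |\xi|$ for $\xi \le k$, or $(b)$ $\varrho(\cdot, s)$ is bounded away from $0$. Then, \eqref{eq:X} with $\rho_t = \varrho(X_t, S_t)$ has a weak solution up to $T_\infty = \lim_n T_n$, and $\int_0^{t \wedge T_n} \rho_u^2 \, du < \infty$ for all $t$ and $n$.
\end{lemma}

\begin{proof}
Let $Y$ be a Brownian motion started at $x$, with running maximum $\bar Y$. Let $\zeta$ be the first time at which $Y = 0$ while $\bar Y$ is a level of type (a), and define
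\[
C_v = \int_0^v \left( \theta \varrho(Y_u, \bar Y_u) \right)^{-2} du.
\]
The integrand is bounded where $Y \ge x/2$. In bounded time, only finitely many excursions of $Y$ from $\bar Y$ go below $x/2$, and $\bar Y$ is constant on each of them. Hence, $C$ is finite and strictly increasing on $[0, \zeta)$. If $\zeta < \infty$, then $C_\zeta = \infty$, because $\int Y_u^{-2} \, du$ diverges as $Y$ hits $0$. If $\zeta = \infty$, then $\bar Y \to \infty$.

Thus, $X_t = Y_{C^{-1}(t)}$ is defined up to its own time $T_\infty$, and $d\langle X \rangle_t = \theta^2 \rho_t^2 \, dt$. This quadratic variation is finite at $t \wedge T_n$. After enlarging the space if necessary, we can write $dX_t = -\theta \rho_t \, d\tilde B_t$ for a Brownian motion $\tilde B$. The process $\beta_t = (\theta - r X_t/(\theta \rho_t)) \one_{\{t < T_\infty\}}$ is bounded. By Girsanov's theorem on the canonical path space, there is a locally equivalent measure under which $B = \tilde B - \int \beta \, dt$ is a Brownian motion. Under that measure, $X$ solves \eqref{eq:X}.
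\end{proof}

\end{document}
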